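# From Binomial Trees to Polynomial Space: The Complexity of Adversarial Hedging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of pricing options on a single stock when an adversary chooses each return from a given interval. If the interval is the same in every round, every portfolio of calls, puts and digitals can be priced and hedged exactly in polynomial time. If the intervals vary, each fixed piecewise linear payoff falls into one of three classes. Pricing is trivial for concave payoffs, equivalent to #P for convex non-affine payoffs, and PSPACE-complete for all others. In particular, pricing one bull spread or one digital option is PSPACE-complete, and so is computing the best possible bound in the Azuma–Hoeffding inequality. Consequences for hedging strategies and for convex options on two stocks are also given.

## 1 Introduction

A *bull spread* on a stock pays $\min\{(S-K_1)^+,K_2-K_1\}$, where $S$ is the stock price at expiration and $K_1<K_2$ are the strikes. A *digital* option pays one dollar if $S\ge K$. Like every portfolio of calls, puts and digitals, these contracts have piecewise linear payoffs. Neither payoff is convex.

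The seller of such a contract can protect herself by trading the stock. The least initial capital that covers the payoff in every scenario is the upper bound on its arbitrage-free price. In the model of Black and Scholes [4], and in the binomial tree [7], this amount is an expectation under an explicit measure. In the *interval model*, nature may choose any return from a given interval in each round, and the amount is the value of a game.

Lam and Liu [15] studied this game as an online learning problem. They asked what connects it to the Black–Scholes model and whether it admits efficient pricing and explicit hedging. They analyzed an additive approximation for monotone Lipschitz payoffs, and they showed that exact pricing of a call is #P-hard when the intervals vary. That hardness comes from evaluating a binomial expectation, so it has nothing to do with the adversary. Two questions remain.

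*Q1. When the interval does not vary, can non-convex options be priced exactly in polynomial time, although nature has a continuum of moves?*

*Q2. Is the game ever harder than evaluating an expectation, and if so, for which payoffs?*

For convex payoffs, the reduction to the binomial tree is well known [14, 15, 18]. The closest work on Q1 concerns the digital payoff. Bentkus [3] and Dzindzalieta [8] found the largest tail probability of a martingale with increments in $[-1,1]$, for integer and real thresholds respectively. The proof in [8] uses piecewise convexity of the value function, a property that Proposition 3.2 extends to general payoffs and intervals. Smirnov and Zanochkin [19] analyzed the Bellman equations of the digital option in the multiplicative model, and Chigodaev [6] proposed a recursion based on linear programming for piecewise linear portfolios. We know of no earlier exact polynomial-time guarantee for such portfolios.

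On Q2, PSPACE-hardness is known for games against nature [17], for compound options with polynomially many layers [5], and for one-clock priced timed games [9]. In those results the instance contains a formula, a layered contract or a graph in which to write the computation. Here the contract is fixed, there is one stock, and the instance consists only of an initial price and a list of interval widths.

**Our work and contribution.** We answer both questions.

1. Nature has an optimal strategy that visits only an explicit finite set of prices generated by the strikes and the initial price. For $k$ strikes and $\tau$ rounds with a common interval, this set has $O(k\tau^2)$ points. This gives an exact polynomial-time algorithm (Section 4).

2. For varying intervals, we classify every fixed piecewise linear payoff (Section 5).

| Payoff | Example | Complexity of pricing |
|---|---|---|
| concave | covered call | polynomial time |
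| convex, not affine | call, put, straddle | equivalent to #P |
| neither | bull spread, butterfly, digital | PSPACE-complete |

The last line is our main result. Unless $\mathrm{P}^{\#\mathrm P}=\mathrm{PSPACE}$, it rules out any analogue of the binomial formula, meaning a sum of exponentially many efficiently computable terms, for all these payoffs. As in the hardness result of [15], reductions are Cook reductions and the price gaps are exponentially small. Approximation to error $\delta$ in time polynomial in $1/\delta$ is not affected.

The Appendix contains two further results. Near-optimal hedges for these payoffs have no small circuits unless PSPACE equals the polynomial hierarchy (Appendix D). With two stocks, even a fixed convex payoff is PSPACE-hard to price (Appendix E).

## 2 Our model

We use the model of [15], with zero interest and no transaction costs. In round $t=1,\dots,\tau$ the trader invests $\Delta_t$ dollars in the stock. Nature then picks a return $R_t\in\mathcal U_t=[-\underline\zeta_t,\overline\zeta_t]$, and $S_t=S_{t-1}(1+R_t)$. Here $0<\underline\zeta_t<1$ and $\overline\zeta_t>0$. Write $\alpha_t=1-\underline\zeta_t$ and $\beta_t=1+\overline\zeta_t$.

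*Upper bound.* The *price* of a payoff $g$ is $g_0(S_0)$, where $g_\tau=g$ and
$$g_{t-1}(x)=\min_{\Delta}\max_{R\in\mathcal U_t}\{g_t(x(1+R))-R\Delta\}.$$
Since $0\in\mathcal U_t$, we have $g_t\ge g$. The American option therefore has the same price.

*Lower bound.* For continuous $g$, the no-arbitrage lower bound is minus the price of $-g$. Our results apply to it with "convex" and "concave" exchanged.

**Payoff functions.** Payoffs are locally bounded and upper semicontinuous on $(0,\infty)$, so a digital pays at its strike. A payoff is *piecewise linear* if it is affine between finitely many strikes, with rational strikes, coefficients and values at the strikes.

**The pricing problem.** For a fixed piecewise linear $g$, the input of $\mathrm{PRICE}(g)$ consists of $S_0$, the intervals $\mathcal U_1,\dots,\mathcal U_\tau$, and a threshold $p$. All numbers are rationals written in binary. The question is whether $g_0(S_0)\ge p$. By binary search, an oracle for this problem gives any polynomial number of bits of the price.

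**The additive game.** We also use the game on $\mathbb R$ in which nature moves the state by at most $c_t$ in round $t$. We call $c_t$ the *width* of the round.

## 3 Structure of the equilibrium for the hedging game

Let the *window* $[l(x),r(x)]$ be either $[\alpha x,\beta x]$ or $[x-c,x+c]$. One round of either game acts on a payoff $f$ by
$$Tf(x)=\min\{L(x): L\text{ affine},\ L\ge f\text{ on }[l(x),r(x)]\}.$$
The slope of an optimal $L$ is an optimal number of shares to hold. In the additive case we write $A_c$ for $T$.

**Risk-neutral characterization.** The following duality is standard. For continuous $f$ it is Proposition 3.1 of [15].

**Fact 3.1.** *We have $Tf(x)=\max \mathrm E f(Y)$, over random variables $Y\in[l(x),r(x)]$ with mean $x$. Some maximizer takes at most two values. The function $Tf$ is locally bounded and upper semicontinuous.*

Hence the value of either game is the largest expected payoff over martingales that respect the windows. We use freely that $T$ is monotone, commutes with adding affine functions and with multiplying by positive constants, and depends only on values inside the window.

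**Piecewise convex payoffs.** One round can create new concave kinks, and it can turn linear pieces into curved ones. The next proposition limits where convexity can fail.

**Proposition 3.2.** *Let $I$ be an open interval. If $f$ is convex on each of $I$, $l(I)$ and $r(I)$, then $Tf$ is convex on $I$.*

Nothing is assumed about the shape of $f$ in the rest of the window.

**Corollary 3.3.** *Let $\Gamma$ be a locally finite set, and suppose $f$ is convex on each interval that avoids $\Gamma$.*

*(a) $Tf$ is convex on each interval that avoids $\Gamma\cup l^{-1}(\Gamma)\cup r^{-1}(\Gamma)$.*

*(b) In the definition of $Tf(x)$ and in Fact 3.1, the window may be replaced by its two endpoints together with the points of $\Gamma$ inside it.*

The proofs are in Appendix A.

## 4 An exact algorithm for non-convex payoffs

Suppose $g$ is convex between $k$ strikes. Piecewise linear payoffs are a special case.

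**Our algorithm.** Let $\Gamma_\tau$ be the set of strikes, and let $\Lambda_0=\{S_0\}$. Going backward and then forward in time, define
$$\Gamma_{t-1}=\Gamma_t\cup\alpha_t^{-1}\Gamma_t\cup\beta_t^{-1}\Gamma_t,\qquad \Lambda_t=\Gamma_t\cup\alpha_t\Lambda_{t-1}\cup\beta_t\Lambda_{t-1}.$$
Evaluate $g$ on $\Lambda_\tau$. For $t=\tau,\dots,1$ and each $x\in\Lambda_{t-1}$, form the upper convex hull of the points $(y,g_t(y))$ with $y\in\Lambda_t\cap[\alpha_tx,\beta_tx]$. Record its height at $x$ as $g_{t-1}(x)$, and a supporting slope there as the hedge.

**Theorem 4.1.** *Suppose at most $\nu$ distinct intervals occur, and let $N=(k+1)(2\tau+1)^{2\nu}$. The algorithm computes the exact price and an optimal hedge with $N$ evaluations of $g$ and $O(\tau N^2)$ arithmetic operations and comparisons. For fixed $\nu$, rational data and piecewise linear $g$, it runs in polynomial time, even if $g$ is part of the input.*

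*Proof.* By Corollary 3.3(a), $g_t$ is convex between the points of $\Gamma_t$. For $x\in\Lambda_{t-1}$, the set $\Lambda_t$ contains $\Gamma_t$ and both endpoints of the window. Corollary 3.3(b) therefore gives correctness.

Each point used is $S_0$ or a strike, multiplied by powers of the $2\nu$ ratios with exponents in $[-\tau,\tau]$. So there are at most $N$ points. After they are sorted, each hull takes $O(N)$ operations.

For the bit complexity, at most $N^3$ two-point laws can occur, and their weights have polynomial length. Let $D$ be the product of the denominators of these weights and of the values of $g$ on $\Lambda_\tau$. Each recorded value is an integer multiple of $D^{-(\tau+1)}$ and is at most $\max_{\Lambda_\tau}|g|$ in absolute value. It therefore has polynomial length. ∎

If nature moves to a price outside $\Lambda_t$, the trader restarts the algorithm from that price.

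**Relation to the binomial tree.** Suppose the interval is constant, $\alpha\beta=1$, and the strikes lie in $S_0\beta^{\mathbb Z}$. On this lattice, Corollary 3.3 says that nature either stays put or makes a binomial step. The price is then exactly the binomial price of the *American* option with payoff $g$. Frey [11] found a related link with optimal stopping in continuous time.

## 5 Hardness for non-uniform uncertainty sets

We reduce from deciding the truth value $\chi\in\{0,1\}$ of a quantified Boolean formula $\Phi$, which is PSPACE-complete [20]. We may choose only the initial price and the widths, so the late rounds must themselves produce the payoff on which the early rounds are played.

Read backward from expiration, the construction has four stages.

1. One round turns $g$ into a function with a strictly convex arc that ends in a concave kink.
2. Further rounds place a very weak copy of that kink inside the arc.
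3. A subset-sum construction distributes exponentially many copies of the weak kink. They cancel the curvature of the arc and leave a function of our choice.
4. On that function, the first rounds simulate an optimal stopping problem that evaluates $\Phi$.

**Building blocks.** We state five lemmas, starting with the last stage. Their proofs are in Appendix B. Nodes of a complete binary tree of depth $n$ are strings $v$ over $\{+,-\}$, with root $\varnothing$. Given rewards $r(v)$, the stopping value is $u(v)=r(v)$ at the leaves, and
$$u(v)=\max\Big\{r(v),\ \tfrac12\big(u(v+)+u(v-)\big)\Big\}$$
elsewhere.

**Lemma 5.1.** *From $\Phi$ one can construct in polynomial time a depth $n$ and a circuit computing rewards $r(v)\in[0,1]\cap D^{-1}\mathbb Z$, where $D=4^n$, such that $u(\varnothing)-r(\varnothing)=\chi/D$.*

Simulating this tree takes care, because nature can jump anywhere in its window and thereby preselect the outcomes of later, narrower rounds. The next payoff makes such jumps unprofitable.

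**Lemma 5.2.** *For these rewards, let $c_j=32^{n+1-j}$ and $B=2c_1$. There is a polynomial-time computable $F:\mathbb Z\to D^{-1}\mathbb Z$, with $0\le F\le 2B^2$ on $[-B,B]$, that has the following property. If $G$ is continuous, convex between consecutive integers, and equal to $F$ at the integers of $[-B,B]$, then*
$$A_{c_1}\cdots A_{c_n}G(0)-G(0)=u(\varnothing)-r(\varnothing).$$

The third lemma is a counting form of the usual encoding into subset sum [13].

**Lemma 5.3.** *Let a circuit compute nonnegative integers $m(j)$ for the integers $|j|<B$. In polynomial time one can find integers $a_1,\dots,a_N\ge 2^{N+1}$ and a rational $z_0$ as follows. For independent fair signs $\varepsilon_i$, the variable $Z=\frac12\sum_i\varepsilon_ia_i$ lies in $z_0+\mathbb Z$, and*
$$\Pr[Z=z_0+j]=2^{-N}m(j)\qquad(|j|<B).$$

The fourth lemma shows that nature ignores weak kinks on a parabola, and it produces such a kink. Define
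$$\omega(w)=w^2\quad(w\ge0),\qquad \omega(w)=2w\quad(w<0).$$

**Lemma 5.4.** *(a) Suppose $f(y)=y^2+\varphi(y)$ on $[w-c,w+c]$, where all difference quotients of $\varphi$ lie in an interval of length $c$. Then $A_cf(w)=\frac12\big(f(w-c)+f(w+c)\big)$.*

*(b) For $k\ge1$ and $w\ge k-1$,*
$$A_1^k\,\omega(w)=w^2+k-2^{1-k}(k-w)^+.$$
*For $k=1$, an optimal move from $w\ge0$ stays in $[0,\infty)$.*

The last lemma finds a shape like $\omega$ in every relevant payoff. Say that $f$ has a *corner* at $x_*$ if there are a sign $\sigma$, an affine function $L$ and constants $q,\kappa>0$ such that, for all small $y\ge0$,
$$(f-L)(x_*+\sigma y)=qy^2+O(y^3),\qquad (f-L)(x_*-\sigma y)\le-\kappa y. \tag{1}$$

**Lemma 5.5.** *Let $g$ be piecewise linear and neither convex nor concave. There is a rational $\zeta_*\in(0,1)$ such that one round with interval $[-\zeta_*,\zeta_*]$ turns $g$ into a function with a corner at a rational point $x_*>0$.*

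We can now prove the main result.

**Theorem 5.6.** *Let $g$ be a fixed piecewise linear payoff.*

1. *If $g$ is concave, its price is $g(S_0)$.*
2. *If $g$ is convex and not affine, $\mathrm{PRICE}(g)$ is in PP and is #P-hard.*
3. *Otherwise, $\mathrm{PRICE}(g)$ is PSPACE-complete.*

*Hardness is under Cook reductions, and it holds even when all intervals are symmetric about zero.*

*Proof.* Part 1 follows from Jensen's inequality and $0\in\mathcal U_t$. Part 2 and membership in PSPACE are proved in Appendix C. We prove hardness in part 3.

*Step 1: the additive game with payoff $\omega$.* Apply Lemmas 5.1 and 5.2 to $\Phi$. Write $\nabla^2F(j)=F(j+1)-2F(j)+F(j-1)$, and set
$$Q=4DB^2,\qquad m(j)=2Q-D\,\nabla^2F(j)\quad(|j|<B).$$
Since $|\nabla^2F(j)|\le4B^2$, each $m(j)$ is a positive integer. Take $a_i$, $z_0$ and $Z$ from Lemma 5.3, and put
$$\eta=2^N/Q,\qquad P(y)=y^2-\eta(-y)^+,\qquad G=A_{a_1/2}\cdots A_{a_N/2}P.$$

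The slopes of $P(y)-y^2$ lie in $[0,\eta]$, and averaging translates preserves this property. Since $a_i/2\ge\eta$, Lemma 5.4(a) applies in all $N$ rounds. Using the symmetry of $Z$, we obtain
$$G(y)=y^2+\mathrm EZ^2-\eta\,\mathrm E(Z-y)^+.$$
Thus $G(z_0+\cdot)$ is continuous and convex between consecutive integers. Its second difference at an integer $|j|<B$ is
$$2-\eta\Pr[Z=z_0+j]=2-\frac{m(j)}Q=\frac DQ\,\nabla^2F(j).$$
So on the integers of $[-B,B]$ it equals $(D/Q)F$ plus an affine function. Lemmas 5.1 and 5.2 now give
$$A_{c_1}\cdots A_{c_n}G(z_0)-G(z_0)=\chi/Q. \tag{2}$$

Choose the least $k\ge2$ for which $s=2^{1-k}/\eta$ satisfies
$$s\Big(|z_0|+\sum_{j=1}^nc_j+\sum_{i=1}^Na_i/2\Big)\le1. \tag{3}$$
This $k$ is polynomially bounded. By Lemma 5.4(b), for $y\ge-1/s$ the function $y\mapsto A_1^k\omega(k+sy)$ equals $s^2P(y)$ plus an affine function.

Consider the additive game with payoff $\omega$, initial state $w_0=k+sz_0>0$, and widths
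$$sc_1,\dots,sc_n,\quad sa_1/2,\dots,sa_N/2,\quad \underbrace{1,\dots,1}_{k}.$$
Let $V$ be its value, and let $V'$ be the value when the first $n$ rounds are deleted. By (3), the state is at least $k-1$ when the last $k$ rounds begin. Rescaling (2) therefore gives
$$V-V'=\gamma\chi,\qquad\gamma=s^2/Q\le1. \tag{4}$$
In both games the state is nonnegative before the last round. By Lemma 5.4(b), both values are attained by martingales that end in $[0,\infty)$.

*Step 2: transfer to the payoff $g$.* Let $f$ be the function from Lemma 5.5, with $x_*,\sigma,L,q,\kappa$ as in (1). Implied constants below depend only on $g$.

Take either game from Step 1. Denote its widths by $d_1,\dots,d_h$ and its value by $V_d$. Let $W\ge1$ be $w_0$ plus the sum of the widths of the longer game. Put $\delta=\gamma/(CW^3)$, where $C$ is a large integer depending only on $g$. Consider the $(h+1)$-round instance for $g$ with
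$$S_0=x_*+\sigma\delta w_0,\qquad \mathcal U_t=[-\delta d_t/x_*,\ \delta d_t/x_*]\quad(t\le h),\qquad \mathcal U_{h+1}=[-\zeta_*,\zeta_*].$$

In the coordinate $w_t=\sigma(S_t-x_*)/\delta$, the constraint in round $t\le h$ reads
$$|w_t-w_{t-1}|\le d_tS_{t-1}/x_*.$$
Put $\epsilon=2\delta W/x_*$, which is less than $1$ for large $C$. By induction, $|w_t|\le2W$ and $|S_t/x_*-1|\le\epsilon$ for $t\le h$. The price equals
$$L(S_0)+q\delta^2\max\mathrm E\tilde f(w_h),\qquad\text{where}\quad \tilde f(w)=\frac{(f-L)(x_*+\sigma\delta w)}{q\delta^2}.$$
For large $C$ we have $\kappa/(q\delta)\ge2$, and (1) applies for $y\le 2\delta W$. Hence
$$\tilde f=\omega+O(\delta W^3)\ \text{ on }[0,2W],\qquad \tilde f\le\omega\ \text{ on }[-2W,0].$$
Also, $\omega$ is $4W$-Lipschitz on $[-2W,2W]$.

Take any admissible martingale $(w_t)$ and divide its increments by $1+\epsilon$. The result is admissible in the additive game, and its endpoint has moved by $O(\epsilon W)$. Thus $\max\mathrm E\tilde f(w_h)\le V_d+O(\delta W^3)$.

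Conversely, take the optimal additive martingale from Step 1 and multiply its increments by $1-\epsilon$. The result is admissible here. Its endpoint is a convex combination of $w_0$ and the old endpoint, so it is still nonnegative. Thus $\max\mathrm E\tilde f(w_h)\ge V_d-O(\delta W^3)$.

The two instances have the same $S_0$. By (4), their prices differ by
$$q\delta^2\gamma\,\big(\chi+O(1/C)\big).$$
All data have polynomial length, so polynomially many bits of the two prices determine $\chi$. ∎

The Azuma–Hoeffding inequality [2, 12] says that a martingale with $M_0=0$ and $|M_t-M_{t-1}|\le c_t$ satisfies $\Pr[M_n\ge x]\le\exp(-x^2/(2\sum c_t^2))$ for $x\ge0$. For equal $c_t$, the best possible bound has an explicit formula [8]. For general $c_t$ we obtain the following.

**Corollary 5.7.** *Given rationals $c_1,\dots,c_n,x,p$, it is PSPACE-complete, under Cook reductions, to decide whether some such martingale has $\Pr[M_n\ge x]\ge p$.*

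*Proof.* The largest probability is the value of the additive game with payoff $\mathbf 1\{w\ge0\}$, started at $-x$. One round of width $1$ gives $1/(1-w)$ on $[-1,0]$ and $1$ on $[0,\infty)$. This function has a corner at $0$, with $\sigma=-1$, $L(w)=1+w$ and $q=\kappa=1$. Repeat Step 2 with widths $\delta d_t$ and $\epsilon=0$. Membership in PSPACE is in Appendix C. ∎

## A Missing proofs for the equilibrium

### A.1 Proof of Fact 3.1

If $L\ge f$ on the window and $\mathrm EY=x$, then $\mathrm Ef(Y)\le L(x)$.

The function $\theta\mapsto\max_y\{f(y)-\theta(y-x)\}$ is convex and tends to infinity as $|\theta|\to\infty$, so an optimal $L$ exists. Its contact set $\{f=L\}$ in the window is nonempty and closed, by upper semicontinuity. If this set lay strictly on one side of $x$, a small change of slope would lower the maximum. So some law on at most two contact points has mean $x$, and it gives equality.

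Local boundedness of $Tf$ is clear. For upper semicontinuity, let $x_i\to x$ and pass to a subsequence along which the atoms and weights of optimal two-point laws converge. The limit law is admissible at $x$, and its expected payoff is at least the limit superior of theirs. ∎

### A.2 Proof of Proposition 3.2

Fix $x_0\in I$. We first find a line that touches $Tf$ at $x_0$ and lies below $Tf$ near $x_0$.

Subtract an optimal affine majorant at $x_0$. Then $Tf(x_0)=0$, and $f\le0$ on the window of $x_0$. If $f(x_0)=0$, a supporting line of $f$ on $I$ suffices, because $Tf\ge f$.

Otherwise there are points $y_1<x_0<y_2$ in the window with $f(y_1)=f(y_2)=0$. For $x$ near $x_0$, put $y_1(x)=l(x)$ if $y_1=l(x_0)$, and $y_1(x)=y_1$ if not. Define $y_2(x)$ in the same way using $r$. Both points lie in the window of $x$, so
$$Tf(x)\ge p_1(x)f(y_1(x))+p_2(x)f(y_2(x)),$$
where $p_1,p_2$ are the weights that give mean $x$. Equality holds at $x_0$. There are four cases.

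*Neither point moves.* The right side is zero.

*Both points move.* The weights are constant, so the right side is convex. Take a supporting line.

*Only $y_1$ moves.* Let $s$ be the right derivative of the convex function $f\circ l$ at $x_0$. Then $s\le0$, since $f\le0=f(y_1)$ just to the right of $y_1$. The weight $p_1(x)=(y_2-x)/(y_2-l(x))$ is decreasing, because the numerator of its derivative is $-(1-\alpha)y_2$ or $-c$. Hence, on both sides of $x_0$,
$$Tf(x)\ge s\,p_1(x)(x-x_0)\ge s\,p_1(x_0)(x-x_0).$$

*Only $y_2$ moves.* The left derivative $s$ of $f\circ r$ at $x_0$ is nonnegative. The weight $p_2(x)=(x-y_1)/(r(x)-y_1)$ is increasing, because the numerator of its derivative is $(\beta-1)y_1$ or $c$. The same two inequalities hold with $p_2$ in place of $p_1$.

Now suppose $Tf$ exceeds its chord somewhere on some $[a,b]\subset I$. The difference between $Tf$ and the chord is upper semicontinuous, so it has a rightmost maximizer $x_0\in(a,b)$. A line supporting the difference from below at this local maximum must be horizontal. The difference is then constant near $x_0$, which contradicts the choice of $x_0$. ∎

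### A.3 Proof of Corollary 3.3

Part (a) is immediate from Proposition 3.2. For part (b), let $a<b$ be consecutive points of the stated finite set. Since $f$ is convex on $(a,b)$ and upper semicontinuous, it lies below its chord on $[a,b]$. So an affine function dominates $f$ on the window if and only if it does so on the finite set. The argument in A.1 then gives an optimal two-point law on that set. ∎

## B Missing analysis for non-uniform uncertainty sets

### B.1 Proof of Lemma 5.1

We first work with sums in place of averages. For nonnegative integer rewards $\rho$, let $U=\rho$ at the leaves and $U(v)=\max\{\rho(v),U(v+)+U(v-)\}$ elsewhere.

Suppose $\Phi$ is in prenex form with $d\ge1$ variables. For an assignment $\pi$ to the first $d-i$ variables, let $\chi_\pi$ be the truth value of the remaining formula. Put $h_0=0$ and $h_i=8h_{i-1}+4$. For each map $\phi:\{0,1\}\to\{0,1\}$ we build a tree $\mathcal T(\pi,\phi)$ of depth $3i$ whose root has value
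$$U=h_i+\phi(\chi_\pi).$$

For $i=0$, take a leaf with reward $\phi(\chi_\pi)$.

For $i\ge1$, we have $\chi_\pi=\chi_{\pi0}\circ\chi_{\pi1}$, where $\circ$ is AND or OR according to the next quantifier. Give the root reward $h_i$, its two children reward $0$, and its four grandchildren reward $2h_{i-1}+1$. Index the grandchildren by $(a,b)\in\{0,1\}^2$.

- If $\phi(a\circ b)=1$, attach $\mathcal T(\pi0,\mathbf 1\{\cdot=a\})$ and $\mathcal T(\pi1,\mathbf 1\{\cdot=b\})$ below grandchild $(a,b)$.
- Otherwise, attach $\mathcal T(\pi0,0)$ and $\mathcal T(\pi1,0)$, where $0$ is the zero map.

For bits $e,e'$ we have $\max\{2h+1,2h+e+e'\}=2h+1+ee'$. So each grandchild has value $2h_{i-1}+1$, except that grandchild $(\chi_{\pi0},\chi_{\pi1})$ gains an additional $\phi(\chi_\pi)$. The four values sum to $h_i+\phi(\chi_\pi)$, as required.

Take the tree for the empty assignment and the identity map. It has depth $n=3d$, and $U(\varnothing)-\rho(\varnothing)=\chi$. All its rewards are at most $2^n$. Each is computed by following the path from the root while updating $(\pi,\phi)$. Finally, set $r(v)=2^{|v|}\rho(v)/D\in[0,1]$, so that $u(v)=2^{|v|}U(v)/D$. ∎

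### B.2 Proof of Lemma 5.2

Use $c_j=32^{n+1-j}$ for $0\le j\le n+1$. Put
$$p_v=\sum_{i\le|v|}v_ic_i,\qquad H_j=\sum_{i=j+1}^nc_i^2.$$
The *tent* of a node $v$ of depth $j$ is the function $\big(H_j+r(v)-\frac{c_j}2|w-p_v|\big)^+$. Let $\psi$ be the maximum of all tents, and define, for all real $w$,
$$F(w)=w^2+\psi(w).$$

**Position of the tents.** Let $v$ have depth $j-1$, and let $c=c_j$.

(i) The tent of $v$ is supported within $c/8$ of $p_v$. Indeed, its height is at most $2c^2$ and its slope is $16c$.

(ii) The tents of the child $v\pm$ and of its descendants are supported within $c/31+c/256<c/16$ of $p_v\pm c$. Their slopes are at most $c/2$.

(iii) No other tent meets $[p_v-2c,p_v+2c]$. To see this, let $v'$ be a proper ancestor whose next step has size $c'\ge32c$. The interval lies within $c'/31+c'/16<c'/8$ of one of the points $p_{v'}\pm c'$. By (i) and (ii), it misses the tent of $v'$ and all tents in the other branch of $v'$.

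In particular, $\psi(p_v)=H_{|v|}+r(v)$. To evaluate $\psi(w)$, descend from the root, always toward the side on which $w$ lies, and check the tents on that path. So $F$ is polynomial-time computable on the integers, where its values lie in $D^{-1}\mathbb Z$. The bound $0\le F\le2B^2$ on $[-B,B]$ follows from $0\le\psi\le2c_1^2$.

**Upper bound for $F$.** Let $\psi_j(w)=A_{c_{j+1}}\cdots A_{c_n}F(w)-w^2$. Then
$$\psi_j(w)=\max_Y\mathrm E\big[Y^2+\psi(w+Y)\big], \tag{5}$$
where $Y$ ranges over the total displacements of admissible martingales in rounds $j+1,\dots,n$. This class does not depend on $w$, and $|Y|\le c_j/31$.

We show by backward induction that $\psi_{|v|}(p_v)\le H_{|v|}+u(v)$. Equality holds at the leaves. Let $|v|=j-1<n$ and $c=c_j$, and define
$$\ell(x)=H_{j-1}+u(v)+\frac{u(v+)-u(v-)}{2c}\,x.$$
This line has slope at most $1$ in absolute value, and $\ell(\pm c)\ge H_{j-1}+u(v\pm)$. It suffices to prove
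$$x^2+\psi_j(p_v+x)\le\ell(x)\qquad(|x|\le c), \tag{6}$$
since taking the expectation over a mean-zero move then gives $\psi_{j-1}(p_v)\le\ell(0)$.

*Case 1: $|x|\le c/4$.* For $|y|\le c/2$, only the tent of $v$ can be positive at $p_v+y$. For such $y$ we have $y^2-16c|y|\le-|y|$ and $y^2\le c^2-|y|\le H_{j-1}-|y|$. Therefore
$$y^2+\psi(p_v+y)\le H_{j-1}+r(v)-|y|.$$
Substitute $y=x+Y$ and take expectations. By (5) and $\mathrm E|x+Y|\ge|x|$,
$$x^2+\psi_j(p_v+x)\le H_{j-1}+r(v)-|x|\le\ell(x).$$

*Case 2: $c/4\le x\le c$.* By (i)–(iii), $\psi(p_v+\cdot)$ is $(c/2)$-Lipschitz on $[c/8,2c]$. By (5), $\psi_j(p_v+\cdot)$ is then $(c/2)$-Lipschitz on $[c/4,c]$. The induction hypothesis at $v+$ and the inequality $c^2-x^2\ge c(c-x)$ give
$$
\begin{aligned}
x^2+\psi_j(p_v+x)&\le x^2+H_j+u(v+)+\tfrac c2(c-x)\\
&\le H_{j-1}+u(v+)-\tfrac c2(c-x)\le\ell(x).
\end{aligned}
$$

The case $-c\le x\le-c/4$ is the same, with $v-$ in place of $v+$. This proves (6). So the value of the game for $F$, started at $0$, is at most $H_0+u(\varnothing)$.

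**The value for $G$.** The widths are integers, so Corollary 3.3 applies with $\Gamma=\mathbb Z$ in every round. Hence the value for $G$ is attained by an integer-valued martingale. This martingale stays in $[-B,B]$, where $G=F$ on the integers. Its expected payoff is therefore at most $H_0+u(\varnothing)$.

Conversely, nature can follow an optimal stopping rule. From $p_v$ it moves to $p_{v\pm}$ with equal probabilities until the rule stops, and then it stays put. Along this walk, $p_v^2+H_{|v|}$ is a martingale. Since $G(p_v)=p_v^2+H_{|v|}+r(v)$, the expected payoff is $H_0+u(\varnothing)$.

Subtracting $G(0)=H_0+r(\varnothing)$ completes the proof. ∎

### B.3 Proof of Lemma 5.3

Build a NAND circuit that takes two nonnegative binary integers $j'$ and $y$, and accepts exactly when $|j'-B|<B$ and $y<m(j'-B)$. Give $y$ enough bits for all values of $m$, and give $j'$ a number $b$ of bits with $2^b>2B$. Add dummy gates so that every input feeds a gate.

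Introduce a $0/1$ variable for each input and for each gate. For a gate $z=\mathrm{NAND}(x,x')$, introduce one more variable $e$ and the equation
$$x+x'+2z+e=3.$$
For each $x,x'$ this equation has exactly one solution $(z,e)$, and its $z$ is the correct gate value. Add the equation stating that the output equals $1$. Solutions of the system correspond bijectively to accepted inputs.

Write the system as $\sum_{i=1}^Ne_{hi}x_i=b_h$ for $h=1,2,\dots$. Each left side lies in $[0,5]$. Take $M=\max\{6,2^b,2^{N+1}\}$ and set $a_i=\sum_he_{hi}M^h$. If $x_i$ is the bit of $j'$ with place value $2^p$, add $2^p$ to $a_i$. Every variable occurs in some equation, so $a_i\ge M$.

No carries occur in base $M$. Hence, for $|j|<B$, the equation
$$\sum_ia_ix_i=\sum_hb_hM^h+B+j$$
has exactly $m(j)$ solutions. Take $x_i=(1+\varepsilon_i)/2$ and $z_0=\sum_hb_hM^h+B-\frac12\sum_ia_i$. ∎

### B.4 Proof of Lemma 5.4

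(a) The difference between $\varphi$ and its chord is $c$-Lipschitz and vanishes at both ends of the window. At $w+x$ it is therefore at most $c(c-|x|)\le c^2-x^2$. At the same point, the parabola lies exactly $c^2-x^2$ below its own chord. So $f$ lies below its chord, and the two endpoints are optimal.

(b) Let $0\le w\le1$. The line $y\mapsto(w+1)y$ dominates $\omega$ on $[w-1,w+1]$ and touches it at $0$ and $w+1$. So $A_1\omega(w)=w^2+w$. For $w\ge1$, convexity gives $A_1\omega(w)=w^2+1$. This proves both claims for $k=1$.

Suppose the formula holds for $k$, and let $w\ge k$. The window of $w$ lies in $[k-1,\infty)$, so part (a) applies. Averaging the values at $w\pm1$ gives $w^2+k+1-2^{-k}(k+1-w)^+$. ∎

### B.5 Proof of Lemma 5.5

Write $\zeta=\zeta_*$, $\alpha=1-\zeta$, $\beta=1+\zeta$ and $f=Tg$. In each case below, $L$ is the tangent at $x_*$ to the curved piece of $f$. Subtracting an affine function from $g$ does not affect the claim.

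*Case 1: $g$ is discontinuous at a strike $K$.* By upper semicontinuity, $g(K)$ is at least both one-sided limits and exceeds one of them.

Suppose it exceeds the left limit. Subtract an affine function so that $g=0$ just to the left of $K$, and put $h=g(K)>0$. There is $\mu\ge0$ such that $g(y)\le h+\mu(y-K)$ on a neighborhood of $K$ containing no other strike. Choose a rational $\zeta$ so small that $h/(\zeta K)>\mu$ and the windows of all $x$ near $K$ lie in this neighborhood.

For $x\le K$ near $K$, the line through $(\alpha x,0)$ and $(K,h)$ has slope greater than $\mu$. It therefore dominates $g$ on the window, and
$$f(x)=\frac{h\zeta x}{K-\alpha x}.$$
This function has positive second derivative, and its slope at $K$ is $h/(\zeta K)>\mu$. For $x\ge K$ near $K$, we have $f(x)\le h+\mu(x-K)$. So $f$ has a corner at $K$ with $\sigma=-1$.

If $g(K)$ exceeds the right limit instead, normalize $g$ to vanish just to the right of $K$ and use the majorant $h+\mu(K-y)$. The same argument gives $f(x)=h\zeta x/(\beta x-K)$ to the right of $K$. This function has positive second derivative and slope $-h/(\zeta K)$ at $K$. So there is a corner with $\sigma=+1$.

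*Case 2: $g$ is continuous.* Its slopes are not monotone. So there are two adjacent kinks, a convex kink $J$ and a concave kink $K$. Subtract an affine function so that $g=0$ between them. Just beyond $J$ we then have $g(y)=\lambda|y-J|$, and just beyond $K$ we have $g(y)=-\mu|y-K|$, with $\lambda,\mu>0$. Choose a rational $\zeta$ slightly larger than $|K-J|/(K+J)$.

Suppose $J<K$, and put $x_*=K/\beta$. Then $\alpha x_*$ is slightly less than $J$. For $x\le x_*$ near $x_*$, the payoff is convex on the window, so
$$f(x)=\tfrac12\lambda(J-\alpha x).$$
For $x\ge x_*$ near $x_*$, consider the line through $(\alpha x,g(\alpha x))$ and $(K,0)$. It dominates $g$ on $[\alpha x,K]$ by convexity. If $\zeta$ is close enough to $(K-J)/(K+J)$, its slope exceeds $-\mu$, so it also dominates $g$ on $[K,\beta x]$. Hence
$$f(x)=\lambda(J-\alpha x)\,\frac{K-x}{K-\alpha x}=(\text{an affine function})+\frac{\lambda\zeta K(K-J)}{\alpha(K-\alpha x)}.$$
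This function has positive second derivative. The factor $(K-x)/(K-\alpha x)$ equals $1/2$ at $x_*$ and has negative derivative there. So $f$ is continuous at $x_*$ and its slope drops strictly there. This is a corner with $\sigma=+1$.

If $J>K$, put $x_*=K/\alpha$. The same argument gives $f(x)=\frac12\lambda(\beta x-J)$ to the right of $x_*$, and
$$f(x)=\lambda(\beta x-J)\,\frac{x-K}{\beta x-K}=(\text{an affine function})+\frac{\lambda\zeta K(J-K)}{\beta(\beta x-K)}$$
to the left. The factor $(x-K)/(\beta x-K)$ equals $1/2$ at $x_*$ and has positive derivative there. The slope of $f$ again drops strictly, which gives a corner with $\sigma=-1$. ∎

## C Polynomial space and convex payoffs

**Membership in PSPACE.** The algorithm of Section 4 is correct for arbitrary intervals. It also applies to the additive game, with translations in place of dilations. The sets $\Lambda_t$ have $2^{O(\tau)}$ elements of polynomial length, and they can be listed in polynomial space.

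Represent $g_t$ on $\Lambda_t$ by a table of unreduced fractions. Each entry of table $t-1$ is the largest of certain convex combinations of two entries of table $t$, with weights of polynomial length. In one round, the length of an entry therefore at most doubles, up to an additive polynomial. So every table has length $2^{\mathrm{poly}}$.

Integer addition, multiplication and comparison take logarithmic space. Hence any bit of table $t-1$ can be computed in polynomial space, given read access to table $t$. We recompute bits on demand, as in the usual composition of space-bounded algorithms [1, Chapter 4]. The recursion has depth $\tau$, so the exact comparison of $g_0(S_0)$ with $p$ takes polynomial space.

**Convex payoffs.** By Corollary 3.3 with $\Gamma$ empty, the price is the binomial expectation. After clearing denominators, $\mathrm{PRICE}(g)$ asks whether a sum of $2^\tau$ polynomial-time computable integers is nonnegative. Such questions are in PP [10].

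For hardness we adapt the argument that [15] gives for calls. Near one of its kinks $K$, the payoff is an affine function plus $\lambda(x-K)^+$, with $\lambda>0$. Given positive integers $a_1,\dots,a_N$ and a target $b$, put $Z=\frac12\sum_i\varepsilon_ia_i$. Take $S_0=K+\delta w$ and symmetric intervals of radii $\delta a_i/(2K)$. Let $W=1+|w|+\sum_ia_i$. For small $\delta W$, each binomial path ends at
$$K+\delta(w+Z)+O(\delta^2W^2).$$
So the price determines $\mathrm E(w+Z)^+$ up to $O(\delta W^2)$.

The second difference of this function at $w=\frac12\sum_ia_i-b$ is $2^{-N}$ times the number of subsets with sum $b$. With $\delta$ exponentially small, three prices determine this number. Computing it is #P-hard, by the encoding in B.3. ∎

## D Hedging strategies

A *circuit hedge* is a Boolean circuit that reads $t$ and the integers $\lfloor2^bS_0\rfloor,\dots,\lfloor2^bS_{t-1}\rfloor$, and outputs a rational number of shares to hold in round $t$. The precision $b$ counts toward its size. The circuit may depend arbitrarily on the instance.

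**Corollary D.1.** *Let $g$ be piecewise linear and neither convex nor concave. Suppose there is a polynomial $\pi$ such that, for every instance of length $\ell$ and every $n$, some circuit hedge of size at most $\pi(\ell+n)$ covers $g$ from capital $g_0(S_0)+2^{-n}$. Then $\mathrm{PSPACE}=\mathrm P^{\Sigma_2^p}$.*

*Proof.* Whether a given circuit hedge fails from capital $p$ is a question in NP. Guess the rounded prices, together with the open piece or strike of $g$ that contains $S_\tau$. The holdings are then fixed. The existence of a losing path becomes the feasibility of a system of strict and weak linear inequalities in $S_1,\dots,S_\tau$.

So the statement "some circuit hedge of size at most $\pi(\ell+n)$ succeeds from capital $p$" is in $\Sigma_2^p$. It is false for $p<g_0(S_0)$ and true for $p\ge g_0(S_0)+2^{-n}$. Binary search with this oracle approximates the two prices in the proof of Theorem 5.6 well enough to determine $\chi$. ∎

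## E Convex payoffs on two stocks

Now let there be two stocks. In each round, each return lies in its own symmetric interval, and an interval may be $\{0\}$. As in Fact 3.1, the price is the largest expected payoff over admissible martingales. When each stock moves to an endpoint of its interval, Matsuda and Takemura [16] give nature's optimal law explicitly for submodular and for supermodular payoffs. The sum of one payoff of each kind, an exchange option and a basket call, is already hard.

**Theorem E.1.** *Pricing the convex payoff $(x-y)^++(x+y-2)^+$ is PSPACE-hard under Cook reductions.*

*Proof.* We first treat the additive game. In the coordinates $w=x-y$ and $s=x+y-2$, the payoff is $w^++s^+$. Every value function is a maximum of averages of translates of this payoff, so it is convex. Hence nature needs only the vertices of each box.

Let $\Phi$ have $n$ variables, and put $B=(3^n-1)/2$. Each integer $|i|\le B$ has a unique expansion $i=\sum_{t=1}^nd_t3^{n-t}$ with $d_t\in\{0,\pm1\}$. Read an existential variable as $|d_t|$ and a universal variable as $(1+d_t)/2$. Put $F(i)=1$ if all universal digits are nonzero and the resulting assignment satisfies the matrix of $\Phi$. Put $F(i)=0$ otherwise.

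Apply Lemma 5.3 on the range $|j|<3B$, with $m(j)=2+\nabla^2F(j)\ge0$ for $|j|<B$ and $m(j)=2$ elsewhere. In the last $N$ rounds, let only the first stock move, with widths $a_i/2$. The value of these rounds is
$$G(w,s)=\mathrm E(w-Z)^++\mathrm E(s-Z)^+.$$
Comparing second differences shows that, for integers $|i|,|j|\le B$,
$$2^NG(z_0+i,\ z_0+2B+j)=i^2+j^2+F(i)+(\text{an affine function of }i,j).$$

Start at $i=j=0$. Prepend $n$ rounds, where in round $t$ both stocks have width $3^{n-t}/2$. A mean-zero law on the four vertices is a mixture of two moves: change $i$ by a fair $\pm3^{n-t}$, or change $j$ in the same way. Either move adds $9^{n-t}$ to the expectation of $i^2+j^2$. The new rounds therefore raise the value by
$$2^{-N}\Big(\sum_{t=1}^n9^{n-t}+\max\mathrm EF(i)-F(0)\Big),$$
where in each round nature either sets $d_t=0$ or draws $d_t=\pm1$ fairly.

If $\Phi$ is true, then $\max\mathrm EF(i)=1$. If $\Phi$ is false, every pure strategy fails on some path, so the maximum is at most $1-2^{-n}$. Thus the two values, with and without the first $n$ rounds, determine $\chi$.

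Finally, multiply the initial displacement from $(1,1)$ and all widths by $\delta$, and use the scaled widths as return radii. Let $W\ge1$ bound the sum of the original displacement and widths. All reachable prices are $1+O(\delta W)$, so each window is within a factor $1+O(\delta W)$ of its additive counterpart. The payoff is Lipschitz. Rescaling increments as in Step 2 of Theorem 5.6 shows that each price is $\delta$ times the additive value, up to $O(\delta^2W^2)$. Taking $\delta$ to be a small constant times $2^{-N-n}/W^2$ preserves the gap. ∎
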